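# Random Gabor Multipliers with Gaussian Windows: The Ordering Matters

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gabor multiplier from $\mathbb C^N$ to $\mathbb C^M$ requires an ordering that pairs the points of two time-frequency lattices. We show that this choice is decisive for $\ell_1$-minimization. We consider Gaussian windows, sufficiently fine rectangular lattices, a complex Gaussian symbol, and $M\le N/2$. For a time-respecting ordering, such as the lexicographic one, $\ell_1$-minimization fails with high probability on some vector with $O(\sqrt M\log N)$ nonzero entries. For a random ordering, it recovers with high probability all vectors with up to $cM/\log(eN/M)$ nonzero entries, provided that $M\ge N^{9/10}$ and the analysis redundancy is at least $C(N/M)^2\log^3N$. This order is optimal among all matrices. Yet, if both redundancies are polylogarithmic, then for any ordering the restricted isometry property of order $N^{1/2+\varepsilon}$ fails with high probability.**

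## I. Introduction

Compressive sensing (CS) recovers sparse vectors from few linear measurements. With an $M\times N$ Gaussian matrix, $\ell_1$-minimization succeeds up to sparsity of order $M/\log(eN/M)$, and no matrix does better [2], [3]. For partial random circulant matrices and Gabor synthesis matrices, the standard guarantees lose logarithmic factors [4]. These losses were removed for random convolutions and certain fast transforms at sparsities below roughly $\sqrt N$ [5], [6].

Tauböck, Rajbamshi, Balazs, and Abreu [1] proposed random Gabor multipliers as measurement matrices. They stated a full spark theorem for generic windows and observed good $\ell_1$ recovery in simulations with Gaussian windows (see also [7]). Their two Gabor systems live in different dimensions, so the atoms have to be paired by an ordering. This ordering is left arbitrary in [1], where it has no effect on the theorem.

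We ask whether the ordering matters for $\ell_1$-minimization. For $M=N/2$ and redundancy of order $\log^3N$, we find that changing only the ordering raises the uniformly recoverable sparsity from $O(\sqrt N\log N)$ to a constant fraction of $N$. We are not aware of an earlier theorem on $\ell_1$ recovery for these multipliers.

Random permutations between two orthogonal transforms were used in [8], and recently in [9], where the optimal number of rows is obtained for sparsities up to about $N^{1/3}$. Closer to our argument are sparse expander matrices, which give $\ell_1$ recovery of optimal order [10]. The kernels of sparse random matrices are well spread in $\ell_p$ for $p<2$, but not in $\ell_2$ [11]. Those results concern the coordinates in which the matrix is sparse. Here the expander acts on time-frequency coefficients, where a single spike occupies about $\sqrt N$ cells, so expansion supplies only the first step of the proof.

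### A. Notation

We write $\ell=\log N$ and $K=M/\log(eN/M)$, and always assume that $N$ is sufficiently large. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The cardinality of a set $\mathcal S$ is $|\mathcal S|$, and $x_{\mathcal S}$, $G_{\mathcal S}$ denote the corresponding subvector and column submatrix. The superscript $\mathsf H$ is the adjoint, and $\log_+=\max(\log,0)$.

### B. Compressive Sensing

Given the measurements $Gx$, we consider
$$\text{(P1)}\qquad \tilde x\in\arg\min_z\|z\|_1\quad\text{subject to}\quad Gz=Gx .$$
Suppose that
$$\|v_{\mathcal S}\|_1\le\tfrac14\|v\|_1\quad\text{for all } v\in\ker G,\ |\mathcal S|\le S. \tag{1}$$
Then, by [2, Thm. 4.12], for all $x\in\mathbb C^N$ every solution of (P1) satisfies
$$\|\tilde x-x\|_1\le4\min_{z\ S\text{-sparse}}\|x-z\|_1. \tag{2}$$
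In particular, all $S$-sparse vectors are recovered exactly.

## II. Gabor Systems and Gabor Multipliers

### A. Gabor Systems

For $\lambda=(k,l)\in\mathbb Z_n^2$, let $(\pi(\lambda)x)(j)=e^{2\pi\mathrm ilj/n}x(j-k)$. Let $d$ be the cyclic Euclidean distance on $\mathbb Z_n^2$ divided by $\sqrt n$. The *Gaussian window* is the unit vector with $g_n(j)\propto\sum_{p\in\mathbb Z}e^{-\pi(j+pn)^2/n}$.

We call a lattice $\alpha\mathbb Z_n\times\beta\mathbb Z_n$ *admissible* if $\alpha,\beta$ divide $n$, $\alpha\le\sqrt n$, and $\beta\le\sqrt n/4$. All lattices in [1, Table I] are admissible.

Throughout, $M\le N/2$, and $\Lambda^{(1)}\subseteq\mathbb Z_N^2$, $\Lambda^{(2)}\subseteq\mathbb Z_M^2$ are admissible lattices of equal cardinality $Q$. Thus $N\le Q\le M^2$. The redundancies are $R=Q/N$ and $R'=Q/M$. Points of $\Lambda^{(1)}$ are called *indices*. For $q\in\Lambda^{(1)}$ and $\mu\in\Lambda^{(2)}$, put
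$$\phi_q=R^{-1/2}\pi(q)g_N,\qquad\psi_\mu=\pi(\mu)g_M .$$
Further, let $Vx=(\langle x,\phi_q\rangle)_q$, $F=V^{\mathsf H}V$, $\tilde\phi_q=F^{-1}\phi_q$, and $P_{qq'}=\langle\tilde\phi_{q'},\phi_q\rangle$. Then $PV=V$.

**Lemma 1.** *The spectra of $F$ and of $R'^{-1}\sum_\mu\psi_\mu\psi_\mu^{\mathsf H}$ lie in $[\frac12,\frac32]$. For $n\in\{M,N\}$ and $|j|\le n/2$,*
$$|\langle\pi(\lambda)g_n,\pi(\mu)g_n\rangle|\lesssim e^{-d(\lambda,\mu)^2},\qquad|g_n(j)|\lesssim n^{-1/4}e^{-j^2/n}.$$
*Moreover, $|P_{qq'}|\lesssim R^{-1}e^{-cd(q,q')}$ and $\|\tilde\phi_q\|_1\lesssim N^{1/4}R^{-1/2}$.*

*Proof.* The bound on $g_n$ is immediate. The bound on the inner products follows from Poisson summation, which gives
$$|\langle g_n,\pi(\lambda)g_n\rangle|\le(1+o(1))\sum_{\nu\in\lambda+n\mathbb Z^2}e^{-\pi|\nu|^2/(2n)}.$$
Expand $g_ng_n^{\mathsf H}$ in time-frequency shifts and average over the lattice. This yields Janssen's representation $\sum_{\lambda\in\Lambda^\circ}\langle g_n,\pi(\lambda)g_n\rangle\pi(\lambda)$ of the normalized frame operator, where $\Lambda^\circ=\frac n\beta\mathbb Z_n\times\frac n\alpha\mathbb Z_n$. The coefficients with $\lambda\ne0$ have absolute sum at most
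$$(1+o(1))\Big(\sum_{j,k\in\mathbb Z}e^{-8\pi j^2-\pi k^2/2}-1\Big)<0.43 .$$
For small $c$, the sum stays below $1/2$ after weighting by $e^{cd(\lambda,0)}$. The Neumann series therefore gives $F^{-1}=\sum_\lambda b_\lambda\pi(\lambda)$ with $\sum_\lambda|b_\lambda|e^{cd(\lambda,0)}\le2$. The last two bounds follow. ∎

### B. Gabor Multipliers

An *ordering* is a bijection $\sigma:\Lambda^{(1)}\to\Lambda^{(2)}$. Up to normalization, the multiplier of [1] is
$$Gx=\sum_qm_q\langle x,\phi_q\rangle\psi_{\sigma q}.$$
The symbol is always $m\sim\mathcal{CN}(0,I)$, independent of $\sigma$.

**Definition 1.** *An ordering is* time-respecting *if $\sigma(k,l)=(k',l')$ implies that $k/N$ and $k'/M$ are within $M^{-1/2}$ of each other modulo $1$.*

*Remark 1.* List both lattices lexicographically, with time as the slow variable. The $j$th point has relative time $j/Q$, rounded down to a multiple of $\alpha/n$. Pairing the two lists is therefore time-respecting.

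*Remark 2.* Our theorems are invariant under scaling of $m$. They also hold for a symbol uniformly distributed on a ball centered at the origin, as in [1, Prop. 1].

## III. Main Results

Time-respecting orderings have a square-root barrier, whatever the redundancy.

**Theorem 1.** *Let $\sigma$ be time-respecting. With probability at least $1-1/N$, every interval of $\lceil C\sqrt M\log N\rceil$ coordinates supports a vector $x\neq0$ for which all solutions of (P1) satisfy $\|\tilde x\|_1\le\|x\|_1/N$.*

Our main theorem shows that a random ordering removes the barrier completely.

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Suppose*
$$N^{9/10}\le M\le N/2,\qquad R\ge C_0(N/M)^2\log^3N, \tag{3}$$
*and let $\sigma$ be uniformly random. With probability at least $1-1/N$, the bound (2) holds for all $x\in\mathbb C^N$ and all $S\le cM/\log(eN/M)$.*

Theorem 2 is a consequence of the following description of the kernel.

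**Proposition 1.** *Under the assumptions of Theorem 2, with probability at least $1-1/N$, every $x\in\ker G$ can be written as $x=x^\sharp+x^\flat$ with*
$$\|x^\sharp\|_1\le\tfrac18\|x\|_1,\qquad\|x^\flat\|_2\le CK^{-1/2}\|x\|_1 .$$

Indeed, this gives $\|x_{\mathcal S}\|_1\le(\frac18+C\sqrt{S/K})\|x\|_1$, and hence (1).

At small redundancy, Theorem 2 cannot be deduced from a restricted isometry property of $G$.

**Theorem 3.** *Fix $k\in\mathbb N$, let $N$ be large in terms of $k$, and let $\sigma$ be any ordering. With probability at least $1-1/N$, the following holds. If $S\ge C_k\sqrt N(R'\log N)^{2k+1}$ and*
$$A_-\|x\|_2^2\le\|Gx\|_2^2\le A_+\|x\|_2^2$$
*for all $S$-sparse $x$, then $A_+\ge kA_-$.*

Thus, for $R'=N^{o(1)}$ and fixed $\varepsilon>0$, the restricted condition number of order $N^{1/2+\varepsilon}$ tends to infinity.

## IV. Proofs

### A. Proof of Theorem 1

As in [11], we combine an approximate null vector with a bound on the smallest singular value. A weak bound suffices here.

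**Lemma 2.** *For every ordering, with probability at least $1-1/N$, we have $\|m\|_\infty\le N$ and $\|G^{\mathsf H}u\|_2\ge e^{-C\ell^2}\|u\|_2$ for all $u\in\mathbb C^M$.*

*Proof.* Put $z_\mu=\langle u,\psi_\mu\rangle$ and $W_u(\epsilon)=Q^{-1}\sum_\mu\log_+(|z_\mu|/\epsilon)$. The vectors $e_q=F^{-1/2}\phi_q$ form a Parseval frame. Since $F$ commutes with the lattice shifts, $\|e_q\|_2^2=N/Q$.

For fixed $u$, the Gaussian vector $F^{-1/2}G^{\mathsf H}u$ has covariance $\Sigma=\sum_q|z_{\sigma q}|^2e_qe_q^{\mathsf H}$. Jensen's inequality in an eigenbasis of $\Sigma$ (the Berezin–Lieb argument) gives
$$\log\det(I+\Sigma/\epsilon^2)\ge\frac NQ\sum_\mu\log(1+|z_\mu|^2/\epsilon^2)\ge2NW_u(\epsilon).$$
Since $\mathbb E\exp(-\|F^{-1/2}G^{\mathsf H}u\|_2^2/\epsilon^2)=\det(I+\Sigma/\epsilon^2)^{-1}$, we get
$$\mathbb P(\|G^{\mathsf H}u\|_2\le\epsilon)\le e^{2-2NW_u(\epsilon)}. \tag{4}$$

Choose $U\subset\Lambda^{(2)}$ with $|U|=M$ maximizing $|\det(\psi_\mu)_{\mu\in U}|$. By Cramer's rule, every $\psi_\mu$ has coefficients of modulus at most $1$ in this basis. The same holds for each translate $U+\lambda$ with $\lambda\in\Lambda^{(2)}$.

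Let $\epsilon_j=N^{-10j}$ and $j_*=\lceil10\ell\rceil$. Suppose that $\|m\|_\infty\le N$ and that $\|G^{\mathsf H}u\|_2\le\epsilon_{j_*}/4$ for a unit vector $u$. Since $1/Q\le W_u(\epsilon_j)\le10j\ell$ for $j\ge1$, some $j\le j_*$ satisfies $W_u(\epsilon_{j+1})\le\frac43W_u(\epsilon_j)$. By averaging, some $\lambda$ satisfies
$$\sum_{\mu\in U+\lambda}\log_+(|z_\mu|/\epsilon_{j+1})\le MW_u(\epsilon_{j+1}).$$
For $\mu\in U+\lambda$, round $z_\mu$ towards zero to $N^{-5}\epsilon_j\zeta_\mu$, where $\zeta_\mu\in\mathbb Z[\mathrm i]$. Let $u'$ be the vector with these rounded inner products. Then $|\langle u-u',\psi_\mu\rangle|\le N^{-4}\epsilon_j$ for all $\mu$. Consequently $\zeta\ne0$, $\|G^{\mathsf H}u'\|_2\le\epsilon_j/2$, and
$$2NW_{u'}(\epsilon_j/2)\ge4MW_u(\epsilon_j)\ge3\sum_{\zeta_\mu\ne0}\log(N^5|\zeta_\mu|).$$
The vector $u'$ is determined by $(j,\lambda,\zeta)$. Summing (4) over all triples obeying the last inequality gives at most $e^2j_*Q\big((1+CN^{-15})^M-1\big)\le N^{-10}$. Finally, $\mathbb P(\|m\|_\infty>N)\le Qe^{-N^2}$. ∎

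Now let $\sigma$ be time-respecting, and work on the event of Lemma 2. If $j/M$ and $n/N$ have distance $\Delta\ge2M^{-1/2}$ modulo $1$, then Lemma 1 gives $|G_{jn}|\le N^4e^{-M\Delta^2/16}$.

Let $\mathcal S$ be an interval of length $S=\lceil C\sqrt M\ell\rceil$. At most $SM/N+S/4+1<S$ rows have $\Delta\le S/(8M)$ for some $n\in\mathcal S$. These rows annihilate some unit vector $x$ supported on $\mathcal S$, and then $\|Gx\|_2\le N^5e^{-S^2/(1024M)}$. For large $C$, Lemma 2 shows that the feasible vector $G^{\mathsf H}(GG^{\mathsf H})^{-1}Gx$ has $\ell_1$-norm at most $1/N\le\|x\|_1/N$. ∎

### B. Cells and Amplitudes

We assume (3) until the end of Subsection IV-F. We will measure a null vector by its amplitudes on time-frequency cells. Large, small, and intermediate amplitudes are treated in Lemmas 4, 5, and 6, respectively.

A small absolute constant $\delta$ is fixed first, and $C_0$ is chosen last. Implied constants never depend on $C_0$. They may depend on $\delta$, except in terms where $\delta$ is displayed.

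For $n\in\{M,N\}$, cut the circle of length $n$ into $\lfloor\sqrt n\rfloor$ equal arcs. Products of arcs divide $\Lambda^{(1)}$ into *input cells* with $\asymp R$ points each, and $\Lambda^{(2)}$ into *output cells* with $\asymp R'$ points each. A *strip* is the union of the input cells over one time arc. Distances between cells are measured between their centers. For a set $B$ of cells, $|B|$ counts cells, and $q\in B$ means that $q$ lies in one of them.

For an input cell $i$, take the nonzero restrictions to $i$ of the rows of $P$, normalize them in $\ell_\infty$, and multiply by $\pm1,\pm\mathrm i$. This gives a set $\mathcal D_i$ of at most $4Q$ vectors. For $y=Vx$, define
$$a_i=\frac1R\max_{w\in\mathcal D_i}\operatorname{Re}\sum_{q\in i}w_qy_q,\qquad Y_i=C\sum_{i'}e^{-cd(i,i')}a_{i'}.$$
We call $a_i\ge0$ the *amplitude* of cell $i$. A maximizing $w$ involves $\asymp R$ indices but is described by only $O(\ell)$ bits. For suitable $c,C$, Lemma 1 and $y=Py$ give
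$$Ra_i\le\sum_{q\in i}|y_q|,\qquad|y_q|\le Y_i\quad(q\in i). \tag{5}$$

Let $h_t(\xi)=\min(|\xi|^2,t|\xi|)$ and $H_t(v)=\sum_jh_t(v_j)$. The function $h_t$ is within a factor $2$ of a convex function, and $h_t(C\xi)\le C^2h_t(\xi)$ for $C\ge1$. Jensen's inequality and (5) therefore give, uniformly in $t$,
$$H_t(y)\asymp RH_t(a)\asymp RH_t(Y). \tag{6}$$
If $\|x\|_2=1$, these quantities are $\gtrsim\min(1,t)$.

Put $\Gamma_{qq'}=\langle\psi_{\sigma q'},\psi_{\sigma q}\rangle$. If $Gx=0$, then
$$m_qy_q=-\sum_{q'\ne q}\Gamma_{qq'}m_{q'}y_{q'}. \tag{7}$$
Distinct indices are *near*, written $q\sim q'$, if $d(\sigma q,\sigma q')\le10\sqrt\ell$. For all other distinct indices, $|\Gamma_{qq'}|\lesssim N^{-100}$. An index $q$ is *weak* if $|m_q|<\delta$.

**Lemma 3.** *With probability at least $1-N^{-2}$, the following hold for all sets $B,B'$ of input cells, $O$ of output cells, and $\mathcal W$ of strips.*

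*(i) If $|B|\le M/R^2$, then at most $C\ell(|B|+|B'|)$ indices of $B'$ are near an index of $B$.*

*(ii) The number of indices of $B$ exceeds the number of output cells they are mapped into by at most $C(\ell|B|+R^2|B|^2/M)$.*

*(iii) At most $C_1(R'|O||\mathcal W|/\sqrt N+\ell|O|+\ell|\mathcal W|)$ indices of $\mathcal W$ are mapped into $O$.*

*(iv) We have $\|m\|_\infty\le3\sqrt\ell$ and $\sum_{q'}|\Gamma_{qq'}||m_{q'}|^2\lesssim R'$ for all $q$. Each input cell has at most $C(\delta^2R+\ell)$ weak indices.*

*Proof.* If $X$ is stochastically dominated by a binomial or hypergeometric variable of mean $\bar X$, then $\mathbb P(X>2\bar X+s)\le e^{-s}$. Taking $s$ to be $C\ell$ times the total size of the sets involved pays for all union bounds. This proves (iii) and the count of weak indices. The rest of (iv) follows from Gaussian tails, a Chernoff bound for $\sum|m_{q'}|^2$ over each output cell, and Lemma 1.

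For (i), at most $C|B|RR'\ell\lesssim N\ell$ points lie within $10\sqrt\ell$ of the image of $B$. This settles the case where $B\cup B'$ has more than $Q/2$ indices. Otherwise, reveal $\sigma$ first on $B$ and then on $B'\setminus B$. Call an index *late* if it is near an already revealed index of $B$. Each index is late with conditional probability $\lesssim\ell/R$, so $\lesssim\ell(|B|+|B'|)$ indices are late. Every other index counted in (i) belongs to $B$ and is near a late index. No two of these other indices are near each other, so each late index accounts for $O(1)$ of them.

Statement (ii) is trivial if $B$ has more than $Q/2$ indices. Otherwise, each index lands in an already occupied output cell with conditional probability $\lesssim R|B|/M$. ∎

### C. Large Amplitudes

The next lemma adapts the unique-neighbor arguments of [10], [11]. Its use below resembles the spread boosting of [12].

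**Lemma 4.** *There is $L=C\ell N/M$ such that the following holds on the event of Lemma 3. Let $x\in\ker G$ be a unit vector, let $t\ge N^{-2}$, and suppose that $B=\{i:Y_i>t\}$ satisfies $|B|\le M/R^2$. Then*
$$H_{t'}(a)\le LH_t(a)\qquad\text{for }t\le t'\le R't/\sqrt\ell .$$

*Proof.* List the cells by decreasing $Y_i$, and list the indices cell by cell. Call an index *shadowed* if it is near an earlier index of $B$. By Lemma 3(i), the first $j$ cells contain $\lesssim\ell j$ shadowed indices. Summation by parts gives, for every $s>0$,
$$\sum_{q\text{ shadowed}}h_s(y_q)\lesssim\ell H_s(Y). \tag{8}$$

Call $q\in B$ *good* if it is neither shadowed nor weak. All indices near a good index are shadowed. No two good indices are near each other, so each index is near $O(1)$ good ones.

For good $q$, split the near terms in (7) according to whether $|y_{q'}|\le t$ or not, and call the two sums $u$ and $v$. Lemma 3(iv), with Cauchy–Schwarz for $u$, gives
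$$h_{t'}(y_q)\lesssim|u|^2+t'|v|+N^{-180}\lesssim R'\sum_{q'\sim q}h_t(y_{q'})+N^{-180}.$$
By (8), the good indices contribute $\lesssim R'\ell H_t(a)$ to $H_{t'}(y)$. The indices outside $B$ contribute at most $H_t(y)$. Adding the weak and shadowed indices and using (6), we obtain
$$RH_{t'}(a)\lesssim R'\ell H_t(a)+(\delta^2R+\ell)H_{t'}(a).$$
For small $\delta$, the last term is absorbed by the left side. ∎

### D. Small Amplitudes

For $y\in\mathbb C^Q$, define
$$p(y)=\frac{\sqrt M}Q\sum_\mu\Big|\sum_qm_qy_q\langle\psi_{\sigma q},\psi_\mu\rangle\Big|,\qquad\bar p(y)=\mathbb E_{\sigma,m}\,p(y).$$
Both are seminorms, and $p(Vx)=0$ for $x\in\ker G$. By Lemma 1 and Cauchy–Schwarz,
$$p(y)\lesssim M^{-1/2}\sum_q|m_qy_q|,\qquad\bar p(y)\lesssim\|y\|_2. \tag{9}$$

**Lemma 5.** *(i) For fixed $\eta>0$, with probability at least $1-N^{-2}$, all $x\in\mathbb C^N$ satisfy*
$$\bar p(Vx)\le p(Vx)+\eta\|x\|_2+C_\eta K^{-1/2}\|x\|_1 .$$
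*(ii) For $y=Vx$ and $b>0$, we have $R\sum_{a_i\le b}a_i^2\lesssim\bar p(y)^2+b\sqrt M\,\bar p(y)$.*

*Proof.* (i) Fix $y$. As a function of $m$, $p(y)$ is $C\|y\|_2/\sqrt M$-Lipschitz. Exchanging $\sigma q$ and $\sigma q'$ changes $\mathbb E_mp(y)$ by $\lesssim(|y_q|+|y_{q'}|)/\sqrt M$. If $\sigma$ is revealed in order of decreasing $|y_q|$, the martingale differences are therefore $\lesssim|y_q|/\sqrt M$. Gaussian concentration and Azuma's inequality give
$$\mathbb P(|p(y)-\bar p(y)|>\eta\|y\|_2)\le4e^{-c\eta^2M}.$$
Take a union bound over $\eta$-nets in all coordinate spheres of dimension $k=\lfloor c_\eta K\rfloor$. By the usual net argument for seminorms, $p(Vx)\lesssim\|x\|_2$ and $|p(Vx)-\bar p(Vx)|\lesssim\eta\|x\|_2$ for all $k$-sparse $x$.

Split a general $x$ into blocks of $k$ entries of decreasing modulus. The $\ell_2$-norms of all blocks after the first sum to at most $\|x\|_1/\sqrt k$. The triangle inequality and a rescaling of $\eta$ give (i).

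(ii) Set $v_q=a_i1_{\{a_i\le b\}}$ for $q\in i$. The seminorm $\bar p$ is invariant under permutations and phase changes of the coordinates. It is thus monotone in the moduli and does not increase under averaging over cells. By (5), $\bar p(v)\lesssim\bar p(y)$.

We have $\bar p(v)\asymp\sqrt M\,\mathbb E\sqrt Z$, where $Z=\sum_qv_q^2|\langle\psi_{\sigma q},\psi_0\rangle|^2$. By Lemma 1,
$$\mathbb EZ\asymp\|v\|_2^2/M,\qquad\mathbb EZ^2\lesssim\|v\|_2^4/M^2+b^2\|v\|_2^2/M .$$
Hölder's inequality gives $\mathbb E\sqrt Z\ge(\mathbb EZ)^{3/2}(\mathbb EZ^2)^{-1/2}$. Hence $\|v\|_2^2\lesssim\bar p(v)(\|v\|_2+b\sqrt M)$, which implies (ii). ∎

### E. Intermediate Amplitudes

Let $J=\lceil\log_2N\rceil$. A *pattern* consists of disjoint sets $B_0,\dots,B_J$ of input cells, together with an element of $\mathcal D_i$ for each cell $i$ in $B_1\cup\dots\cup B_J$. We write $w_q$ for the entries of these elements. Let $B_0^+$ be the set of cells within distance $C_2\ell$ of $B_0$, where $C_2$ is a large constant depending only on those in Lemma 1.

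List the indices of $B_1,\dots,B_J$ level by level, using a fixed order within each level. Let $I_j$ consist of the indices of $B_j$ that are not near an index of $B_0^+$ and are the first in the list to be mapped into their output cell. With $\hat m_q=m_q^{-1}1_{\{|m_q|\ge\delta\}}$, put
$$z_{q'}=\sum_{j=1}^J2^{-j}\sum_{q\in I_j\setminus\{q'\}}w_q\hat m_q\Gamma_{qq'},$$
$$\kappa^2=\sum_{j=0}^J4^{-j}|B_j|,\qquad\tau^2=\frac{R\kappa^2}M+\frac\ell{R\sqrt N}.$$
Write $k_j=|B_0|+\dots+|B_j|$, so that $\sum_j4^{-j}k_j\lesssim\kappa^2$. Finally, let $r=2\lceil\log(eN/M)\rceil\ge4$ and $r'=r/(r-1)$.

**Lemma 6.** *Fix $\sigma$ satisfying Lemma 3(iii). With probability at least $1-N^{-2}$ over $m$, all patterns and all $x\in\mathbb C^N$ satisfy*
$$\Big|\sum_q(Vx)_qm_qz_q\Big|\lesssim\ell\kappa\|x\|_2+\sqrt r\,N^{1/r}\tau\|x\|_{r'}. \tag{10}$$

*Proof.* *Step 1: Decoupling.* By [13, Thm. 1], for independent $X_q$, an independent copy $(X'_q)$, and functions $f_{qq'}$ with values in a Banach space,
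$$\mathbb P\Big(\Big\|\sum_{q\ne q'}f_{qq'}(X_q,X_{q'})\Big\|\ge s\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{q\ne q'}f_{qq'}(X_q,X'_{q'})\Big\|\ge s\Big).$$
The supremum, over patterns and $x\neq0$, of the ratio of the two sides of (10) is the norm of such a sum. We may therefore fix $m$ inside $z$ and replace the outer factors $m_q$ by independent standard complex Gaussians $\gamma_q$.

*Step 2: Disjoint supports.* Index the output cells by $\mathbb Z_{\lfloor\sqrt M\rfloor}^2$. For an offset $\nu$, retain in $z$ only the pairs for which the cell of $\sigma q'$ is the cell of $\sigma q$ shifted by $\nu$, and multiply by $e^{|\nu|}$. Since $\sum_\nu e^{-|\nu|}\lesssim1$, it suffices to prove the bound for each of these vectors.

An output cell receives at most one index of $\bigcup_jI_j$. The vector in question is thus $\sum_j\zeta^j$, where $\|\zeta^j\|_\infty\lesssim2^{-j}$ and $\zeta^j$ is supported on the indices mapped into a set $O_j$ of output cells. The sets $O_j$ are disjoint, and $|O_j|\lesssim R|B_j|$. Both $\zeta^j$ and $O_j$ depend only on levels $0,\dots,j$ of the pattern.

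We must bound $\langle x,\sum_jv_j\rangle$, where $v_j=\sum_q\overline{\gamma_q\zeta_q^j}\,\phi_q$. The $v_j$ are independent, and $v_j$ is $C2^{-j}$-Lipschitz in $\gamma$.

*Step 3: Variances.* Call a strip *heavy* if it sends more than $2C_1(R'|O_j|/\sqrt N+\ell)$ indices into $O_j$. By Lemma 3(iii), the heavy strips together send at most $2C_1\ell|O_j|$ indices into $O_j$. Write $v_j=v_j'+v_j''$, where $v_j''$ comes from the heavy strips. Since $\|\phi_q\|_2^2=1/R$,
$$\mathbb E\|v_j''\|_2^2\lesssim4^{-j}\ell|B_j|. \tag{11}$$
By the decay of $g_N$, every coordinate of $v_j'$ has variance at most
$$\tau_j^2=C4^{-j}\Big(\frac{R|B_j|}M+\frac\ell{R\sqrt N}\Big),\qquad\text{and}\qquad\sum_j\tau_j^2\lesssim\tau^2 .$$

*Step 4: Adding the levels.* Write $|f|_r=N^{-1/r}\|f\|_r$. If $\xi\sim\mathcal{CN}(0,s^2)$, $u\in\mathbb C$, and $r=2n$, then
$$\mathbb E|u+\xi|^r=\sum_k\binom nk^2k!\,s^{2k}|u|^{2n-2k}\le(|u|^2+ns^2)^n .$$
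The inequalities of Jensen and Minkowski now give, for fixed $f$,
$$\mathbb E|f+v_j'|_r^2\le|f|_r^2+r\tau_j^2. \tag{12}$$
Set $\rho_0=0$, $\rho_j^2=(1+1/J)(\rho_{j-1}^2+r\tau_j^2)$, and $\mathcal K_j=\{f:|f|_r\le\rho_j\}$. Starting from $f_0=0$, let $f_j$ be the Euclidean projection of $f_{j-1}+v_j$ onto $\mathcal K_j$. Let $\Delta_j$ be the distance moved by this projection.

Condition on $f_{j-1}$, which is independent of $v_j$. By (12) and Markov's inequality, $\operatorname{dist}(f_{j-1}+v_j',\mathcal K_j)$ vanishes with probability at least $1/(J+1)$. By Gaussian concentration, its mean is then $\lesssim2^{-j}\sqrt{\log(J+1)}$. With (11) and Gaussian concentration again,
$$\mathbb P\big(\Delta_j>C2^{-j}\sqrt{\ell k_j}\big)\le N^{-10k_j}$$
if $B_j\ne\emptyset$. Otherwise $\Delta_j=0$.

The variable $\Delta_j$ depends on the pattern only through levels $0,\dots,j$. For $k_j=k$, these can be chosen in at most $(4QN(J+1))^k\le N^{4k}$ ways. A union bound over these choices and over $j,k,\nu$ has failure probability at most $N^{-4}$. Outside this event, $\sum_jv_j=f_J+e$ with
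$$|f_J|_r\lesssim\sqrt r\,\tau,\qquad\|e\|_2\lesssim\sum_j2^{-j}\sqrt{\ell k_j}\lesssim\ell\kappa .$$
Hölder's inequality gives (10). ∎

### F. Proof of Proposition 1

We work on the events of Lemmas 3, 5, and 6. After $\delta$, we choose small constants $\eta$ and $\epsilon$, in that order, and then $C_0$. Let $x\in\ker G$ be a unit vector, and let $y=Vx$.

*Step 1: A threshold.* Put $k_*=M\ell/(R^2\sqrt N)$. By (3),
$$L^2\ell\lesssim R/C_0,\qquad L\lesssim N^{1/10}\ell,\qquad\ell^2L^4k_*=o(M/R^2). \tag{13}$$
The function $H_t(a)/t^2$ decreases continuously from $\infty$ to $0$. Let it equal $k_*$ at $t_1$, and set $t_0=t_1/L^2$. Then $H_{t_0}(a)\le L^4k_*t_0^2$. By (6) and (13), we have $t_0\ge N^{-2}$, and at most $M/R^2$ cells satisfy $Y_i>t_0$. Lemma 4 gives
$$H_{t_1}(a)\le(t_1/t_0)^{1/2}H_{t_0}(a).$$
Hence $t\frac{d}{dt}H_t(a)\le\frac12H_t(a)$ at some point of differentiability $t\in[t_0,t_1]$. The left side equals $t\sum_{a_i>t}a_i$. Setting $E^2=R\sum_{a_i\le t}a_i^2$, we obtain
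$$E^2\le RH_t(a)\le2E^2,\qquad k_*\le H_t(a)/t^2\le L^4k_*. \tag{14}$$
In particular,
$$N^{-1}\lesssim E\lesssim1,\qquad t^2\le2E^2R\sqrt N/(M\ell). \tag{15}$$

*Step 2: The decomposition.* Split $Y=Y^\sharp+Y^\flat$ into the contributions of the amplitudes above $t$ and of those at most $t$. By (5), we can write $y=y^\sharp+y^\flat$ with $|y_q^\sharp|\le Y_i^\sharp$ and $|y_q^\flat|\le Y_i^\flat$ for $q\in i$. Let $x^\sharp=\sum_qy_q^\sharp\tilde\phi_q$ and $x^\flat=\sum_qy_q^\flat\tilde\phi_q$. Then $x=x^\sharp+x^\flat$, $\|y^\flat\|_2\lesssim E$, and
$$\|y^\sharp\|_1\lesssim RH_t(a)/t\lesssim EL^2\sqrt{Rk_*}.$$
For large $C_0$, Lemma 1, (13), and $K\ge M/\ell$ give
$$\|x^\flat\|_2\lesssim E,\qquad\|x^\sharp\|_1\le\tfrac\epsilon8E\sqrt K,\qquad\|Vx^\sharp\|_1\le N^{-1/8}E\sqrt M. \tag{16}$$
It remains to prove that $\|x\|_1\ge\epsilon E\sqrt K$. Suppose not. Then
$$\|x^\flat\|_1\le2\epsilon E\sqrt K. \tag{17}$$

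*Step 3: Small amplitudes.* Since $p(y)=0$, we have $p(Vx^\flat)=p(Vx^\sharp)$. By (9) and (16), both $p(Vx^\sharp)$ and $\bar p(Vx^\sharp)$ are $o(E)$. Lemma 5(i), applied to $x^\flat$, yields
$$\bar p(y)\le(C\eta+2C_\eta\epsilon+o(1))E .$$
Put $b=E/(\delta\sqrt M)$. For small $\eta$ and $\epsilon$, Lemma 5(ii) gives $R\sum_{a_i\le b}a_i^2\le E^2/4$.

*Step 4: A pattern.* For $D\ge1$, at most $H_t(Y)/(Dt^2)$ cells have $Y_i>Dt$. Fix $D$, independently of $\delta$, so that these cells contribute at most $E^2/4$ to $E^2$. Set
$$B_0=\{i:a_i>t\},\qquad B_j=\{i:2^{-j}t<a_i\le2^{1-j}t,\ a_i>b,\ Y_i\le Dt\},$$
and on each cell choose a $w$ attaining $a_i$. By (15), $t/b\le N$, so $B_1,\dots,B_J$ carry at least half of $E^2$. Therefore
$$\operatorname{Re}\sum_{j\ge1}2^{-j}t\sum_{q\in B_j}w_qy_q\ge E^2/4. \tag{18}$$
By (13) and (14), we also have
$$t^2\kappa^2\le2E^2/R,\qquad\sum_{j\ge1}|B_j|\le\delta^2M/R,\qquad|B_0^+|\lesssim\ell^2|B_0|=o(M/R^2).$$

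By Lemma 3(i), (ii), and (iv), at most $C(\delta^2R+\ell^3)k_j$ indices of $B_j$ are weak or lie outside $I_j$. The sum of $|y_q|^2$ over $B_1\cup\dots\cup B_J$ is at most $DH_t(y)\lesssim E^2$. By Cauchy–Schwarz, deleting those indices changes (18) by at most $C(\delta^2+\ell^3/R)^{1/2}E^2$. This is at most $E^2/8$ for small $\delta$ and large $C_0$. Substituting (7) for the remaining indices gives
$$E^2/8\le t\Big|\sum_qy_qm_qz_q\Big|. \tag{19}$$

*Step 5: The contradiction.* Insert $y=Vx^\sharp+Vx^\flat$ into (19). Outside $B_0^+$, exponential decay and the choice of $C_2$ give $|(Vx^\sharp)_q|\le N^{-90}$. On $B_0^+$, the definition of $I_j$ gives $|z_q|\le N^{-90}$. The other factors, and the number of terms, are each at most $N^3$. So $x^\sharp$ contributes $o(E^2)$.

For $x^\flat$ we use Lemma 6. By (15), $t\tau\lesssim E/\sqrt M$. By (16) and (17),
$$\|x^\flat\|_{r'}\le\|x^\flat\|_1^{1-2/r}\|x^\flat\|_2^{2/r}\lesssim\sqrt\epsilon\,EK^{1/2-1/r}.$$
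Hence (19) implies
$$1\lesssim o(1)+\ell/\sqrt R+\sqrt\epsilon\,\sqrt{rK/M}\,(N/K)^{1/r}\lesssim o(1)+\sqrt\epsilon .$$
This is false for small $\epsilon$. Proposition 1 and Theorem 2 follow. ∎

### G. Proof of Theorem 3

The obstruction is a time-frequency analog of the tree vectors in [11]. Each $\langle G\phi_q,\psi_{\sigma q}\rangle$ is Gaussian with variance at least $R^{-2}$. So with probability at least $1-1/N$, we have $\|G\|\ge N^{-3}$ and $\|m\|_\infty\le N$. On this event, $A_+\ge\|G\|^2/N\ge N^{-7}$. We may assume $A_->0$.

Let $\Pi$ be the orthogonal projection onto $\ker G$. Since $\sum_q\|\Pi\phi_q\|_2^2\ge(N-M)/2\ge N/4$ and $\sum_q\|\phi_q\|_2^2=N$, some $q$ satisfies $\|\Pi\phi_q\|_2\ge\frac12\|\phi_q\|_2$. Put
$$x_j=(I-G^{\mathsf H}G/A_+)^j\phi_q .$$
Then $\Pi x_j=\Pi\phi_q$, so $\|x_k\|_2\ge\frac12\|\phi_q\|_2$.

Expand $x_0,\dots,x_k$ in the atoms $\phi_{q'}$, and drop all inner products between atoms at distance greater than $C_k\sqrt\ell$. Each application of $G^{\mathsf H}G$ then multiplies the number of atoms by $O_k(RR'\ell^2)$. Truncate each atom to $C_k\sqrt{N\ell}$ entries. All coefficients are $N^{O(k)}$. By Lemma 1, for large $C_k$, there is thus a set $\mathcal S$ with $|\mathcal S|\le S$ outside of which each of $x_0,\dots,x_k$ has norm at most $N^{-10}$.

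It follows that $(x_{j+1})_{\mathcal S}=(I-G_{\mathcal S}^{\mathsf H}G_{\mathcal S}/A_+)(x_j)_{\mathcal S}$ up to an error of norm at most $N^{-9}$. Since $\|\phi_q\|_2\ge N^{-1/2}$, we obtain
$$\tfrac12\le(1-A_-/A_+)^k+o(1).$$
This forces $A_+\ge kA_-$. ∎

## V. Discussion

Theorem 1 is consistent with the simulations in [1], which use uniformly random supports and $N=1024$. The theorem is asymptotic, and its failing vectors are short bursts. A time-respecting multiplier sends such a burst to too few measurements. A random ordering distributes it over the output plane, with no change to the windows, the lattices, or the symbol length.

Theorem 2 gives exact recovery and $\ell_1$-stability under sparsity defects. We do not claim robustness to measurement noise. The sparsity order is optimal, but we have not optimized the conditions (3). We do not know whether bounded redundancy suffices when $M\asymp N$, or whether an explicit ordering can replace the random one.

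## References

[1] G. Tauböck, S. Rajbamshi, P. Balazs, and L. D. Abreu, "Random Gabor multipliers and compressive sensing," in *Proc. SampTA*, 2019.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[3] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, pp. 629–640, 2010.

[4] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, pp. 1877–1904, 2014.

[5] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," *Ann. Appl. Probab.*, vol. 28, pp. 3491–3527, 2018.

[6] N. Ailon and H. Rauhut, "Fast and RIP-optimal transforms," *Discrete Comput. Geom.*, vol. 52, pp. 780–798, 2014.

[7] S. Rajbamshi, G. Tauböck, P. Balazs, and L. D. Abreu, "Random Gabor multipliers for compressive sensing: A simulation study," in *Proc. EUSIPCO*, 2019.

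[8] T. T. Do, L. Gan, N. H. Nguyen, and T. D. Tran, "Fast and efficient compressive sensing using structurally random matrices," *IEEE Trans. Signal Process.*, vol. 60, pp. 139–154, 2012.

[9] R. Chiclana, "Randomly permuted orthogonal products and fast dimension reduction," arXiv:2608.18557, 2026.

[10] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[11] V. Guruswami, P. Manohar, and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of sparse random matrices," arXiv:2108.13578.

[12] V. Guruswami, J. R. Lee, and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, pp. 47–68, 2010.

[13] V. H. de la Peña and S. J. Montgomery-Smith, "Decoupling inequalities for the tail probabilities of multivariate $U$-statistics," *Ann. Probab.*, vol. 23, pp. 806–816, 1995.
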